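# An Array-RQMC Method with Optimal Variance Exponent for Scalar Markov Chains with Monotone Inputs and Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the expected total cost of a real-valued Markov chain over a fixed number of steps. Each transition is a nondecreasing function of $d$ uniform random numbers, and the transitions and costs have bounded variation in the state. No continuity is required. For $d=1$, these are the conditions under which L'Ecuyer, Lécot, and Tuffin proved that array-RQMC with $n$ copies has variance $O(n^{-3/2})$. We divide each transition into binary substeps and sort the copies by a function computed from the costs and a pilot run. The estimator is still the plain average over $n$ exact copies. Its variance is $O(n^{-2}\log^2 n)$ for $d=1$ and $O(n^{-1-2/(d+1)}\log^2 n)$ in general. The expected work, pilot included, is $O(n\log^3 n)$.

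In the worst case over this class, no method based on evaluating the transition maps has a better exponent, and no such method whose evaluations ignore the costs exceeds the exponent $1+1/(d+1)$. When the transitions are also nondecreasing in the state, the upper bound extends, with a loss of $n^{\epsilon}$, to exit times from intervals and unbounded piecewise monotone costs, provided the exit time and the largest cost have moments of all orders.

**Keywords:** Array-RQMC, Markov chain, sorting function, stratification, bounded variation, optimal convergence rate.

## 1 Introduction

Array-RQMC is a randomized quasi-Monte Carlo method that advances $n$ dependent copies of a Markov chain together. Before each step the copies are sorted, and the ranks decide which point of a randomized point set drives which copy. L'Ecuyer et al. (2008) proved that its variance is $O(n^{-3/2})$ for a large class of scalar chains, against $O(n^{-1})$ for Monte Carlo. They also asked how the sorting function should be chosen. In this paper we construct a sorting function that raises the exponent from $3/2$ to $2$ on the whole of their class, at nearly linear cost.

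**Markov Chain Setting.** Let $\mathcal X\subseteq\mathbb R$ be a Borel set, and let
$$X_0=x_0,\qquad X_j=\varphi_j(X_{j-1},\mathbf U_j),\qquad Y=\sum_{j=1}^t c_j(X_j),$$
where the maps are measurable and the $\mathbf U_j$ are independent and uniform over $(0,1)^d$. The quantity of interest is $\mu=E[Y]$. We write $V(f)$ for the total variation of $f:\mathcal X\to\mathbb R$. With $A_j(x,z)=\{\mathbf u:\varphi_j(x,\mathbf u)\le z\}$, put
$$\Lambda_j=\sup_{z\in\mathbb R}\ \sup_{y_0\le\dots\le y_k}\ \sum_{i=1}^k \operatorname{vol}\big(A_j(y_{i-1},z)\,\triangle\,A_j(y_i,z)\big),$$
where the $y_i$ range over $\mathcal X$ and $\triangle$ denotes symmetric difference.

**Assumption 1** *For $j=1,\dots,t$, the map $\varphi_j(x,\mathbf u)$ is nondecreasing in each coordinate of $\mathbf u$, and $\Lambda_j$ and $V(c_j)$ are finite.*

For $d=1$, monotonicity in $u$ amounts to simulation by inversion. The set $A_j(x,z)$ is then an initial interval of length $P[X_j\le z\mid X_{j-1}=x]$, so $\Lambda_j$ is the constant of the same name in L'Ecuyer et al. (2008). Assumption 1 thus reduces to the conditions on the model under which their Proposition 9 gives a finite bound. For any $d$, if $\varphi_j$ is monotone in $x$, the sets $A_j(x,z)$ are nested and $\Lambda_j\le1$.

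An *evaluation* is one call to some $\varphi_j$ or $c_j$. The *work* also counts arithmetic operations, comparisons, and uniform draws. Our method learns about the model only through evaluations. It needs no transition probabilities and no bounds on $\Lambda_j$ or $V(c_j)$.

**Known Convergence Rates.** The $O(n^{-3/2})$ bound uses the natural order of the states and stratification by squares. For stochastically increasing chains with $d>1$, its authors conjectured a covering estimate that gives $O(n^{-1-1/(d+1)})$. Gerber and Chopin (2015) obtained $o(n^{-1})$ for multidimensional states sorted along a Hilbert curve. Li et al. (2022) obtained $O(n^{-1-4/(\ell(\ell+4))})$ for Lipschitz models of dimension $\ell\ge2$. El Haddad et al. (2023) proved $O(n^{-1-1/(2\ell)})$ when $\ell$ components are advanced independently. Du et al. (2026) extended the $O(n^{-3/2})$ bound to scrambled nets. They also proved $O(n^{-4/3})$ for scalar Metropolis–Hastings updates, which are generally outside Assumption 1.

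None of these results exceeds the exponent $3/2$. Rates near $n^{-2}$ have been observed for particular models (L'Ecuyer et al., 2018).

**Sorting by the Effect of the Next Bit.** We reveal $\mathbf U_j$ one binary digit at a time. A digit changes the conditional expectation of $Y$ by $+a$ or $-a$, where $a$ depends on the copy. Suppose the copies are sorted by $a$ and neighbors receive opposite digits. The changes then cancel up to the gaps between neighbors, and these gaps have a bounded sum. The difficulty is that $a$ depends on the unknown expected future cost. Most of the paper shows how to approximate $a$ well enough, with nearly linear work and without smoothness.

Under Assumption 1 and for fixed $t$, our main result, Proposition 8, gives
$$\operatorname{Var}[\bar Y_n]=O\big(n^{-1-2/(d+1)}\log^2n\big).$$
The gain over the Monte Carlo exponent is twice the one previously proved for $d=1$ and conjectured for larger $d$. Proposition 9 shows that the new exponent is optimal in the worst case. It also shows that the old exponent cannot be beaten on this class unless the simulation is adapted to the costs, so a better point set alone would not suffice.

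**Related Ideas.** Sorting by a forecast of the future cost is an established heuristic (Puchhammer et al., 2021), and randomizing within pairs of sorted neighbors is the classical matched-pair design (see Bai, 2022). Approximate value functions give martingale control variates (Henderson and Glynn, 2002). Belomestny et al. (2018) estimate the coefficients of such martingales by regression, for diffusion schemes with discrete increments. Our sorting function estimates a coefficient of the same kind.

We borrow from Heinrich and Sindambiwe (1999) the principle of integrating accurately at few parameter values and crudely at many. Our minimum-variation fit is a form of the taut string (Davies and Kovac, 2001). Adaptive stratification, counting cubes along diagonals, and random-sign lower bounds are familiar from the integration of monotone functions (Novak, 1992; Papageorgiou, 1993).

## 2 The Array-RQMC Algorithm with Binary Substeps

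Fix an even integer $n\ge2$ and an integer $b\ge1$. Let $m=2^b$ and $L=2db$.

We replace each transition by $L+1$ *substeps* of a refined chain with states $(j,x,B)$, where $B$ is a box. Each substep takes one input $\mathbf u$ from the unit cube. Transition $j$ starts at $(j,X_{j-1},B_0)$, with $B_0=(0,1)^d$.

For $k=0,\dots,L-1$, a *binary substep* cuts $B_k$ into equal halves $B_k^-$ and $B_k^+$ across coordinate $1+(k\bmod d)$. It sets $B_{k+1}=B_k^-$ if $u_1<1/2$, and $B_{k+1}=B_k^+$ otherwise. Thus $B_L$ is a cube of side $m^{-2}$. The *final substep* maps its input affinely to a point $\mathbf U_j\in B_L$ and moves to $(j+1,\varphi_j(X_{j-1},\mathbf U_j),B_0)$. Independent uniform inputs give independent uniform vectors $\mathbf U_j$, so the refinement introduces no bias.

Our point set is a stratified sample with one independent uniform point in each of the $n$ boxes
$$\Big[\frac{2i}{n},\frac{2i+2}{n}\Big)\times\Big[\frac e2,\frac{e+1}2\Big)\times[0,1)^{d-1},\qquad 0\le i<n/2,\quad e\in\{0,1\}.$$
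We order the points by their first coordinate and then delete that coordinate, obtaining $\mathbf u_0,\dots,\mathbf u_{n-1}$. Each $\mathbf u_i$ is uniform, and the pairs $(\mathbf u_{2i},\mathbf u_{2i+1})$ are independent. The two members of a pair always select opposite halves.

Let $h(j,x,B)$ be a measurable real-valued sorting function.

**Algorithm:**

> Start $n$ labeled copies at $(1,x_0,B_0)$.
>
> For each of the $t(L+1)$ substeps:
>
> 1. Sort the copies by $h$, breaking ties by label.
> 2. Draw a new point set, independently of the past.
> 3. Advance the copy of rank $i$ with input $\mathbf u_i$, for $0\le i<n$.
>
> Return the average $\bar Y_n$ of the $n$ total costs.

This is the algorithm of L'Ecuyer et al. (2008) applied to the refined chain. The first assertion below is their unbiasedness property.

**Proposition 1** *For any fixed $h$, each copy has the law of the chain. If $Z$ is a square-integrable function of the path, its average over the copies satisfies $\operatorname{Var}[\bar Z_n]\le2\operatorname{Var}[Z]/n$. This also holds for infinitely many steps.*

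**Proof.** The past of the array determines the ranks. Each copy therefore receives an input that is uniform conditionally on that past, which proves the first assertion.

For a single refined chain, write $Z-E[Z]=\sum_s\Delta_s$ in $L^2$, where $\Delta_s$ is the change in the conditional expectation of $Z$ at substep $s$. Let $\Delta_{i,s}$ be its value on copy $i$. Given the past of the array, these variables have mean zero, and those from different pairs are independent. Hence
$$n^2\operatorname{Var}[\bar Z_n]=\sum_sE\sum_{\{i,i'\}\text{ paired at }s}(\Delta_{i,s}+\Delta_{i',s})^2.\tag{1}$$
The right side is at most $2n\sum_sE[\Delta_s^2]=2n\operatorname{Var}[Z]$. □

## 3 Convergence

Assumption 1 is in force in this section, and $C$ denotes constants that depend only on $d$. Let $\nu_j$ be the law of $X_j$, let $P_jf(x)=\int f(\varphi_j(x,\mathbf u))\,d\mathbf u$, and let $\langle f\rangle_B$ be the mean of $f$ over a box $B$. The *cost-to-go* functions are
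$$v_t=c_t,\qquad v_j=c_j+P_{j+1}v_{j+1}.$$
Define also
$$W_t=V(c_t),\quad W_j=V(c_j)+\Lambda_{j+1}W_{j+1},\quad W=\max_jW_j,\quad\Lambda=\max_j\Lambda_j.$$

### 3.1 Variation Bounds

Divide the unit cube into $M^d$ open cubes of side $1/M$. A *diagonal* is a maximal sequence of these cubes in which each is the translate of the previous one by $(1/M,\dots,1/M)$. There are $M^d-(M-1)^d\le dM^{d-1}$ diagonals. We write $\operatorname{osc}_Q$ for the supremum minus the infimum over $Q$.

**Lemma 2** *Let $V(f)<\infty$.*

*(a) For any states $y_0\le\dots\le y_k$,*
$$\sum_{i=1}^k\int|f(\varphi_j(y_i,\mathbf u))-f(\varphi_j(y_{i-1},\mathbf u))|\,d\mathbf u\le\Lambda_jV(f).$$
*In particular, $V(P_jf)\le\Lambda_jV(f)$ and $V(v_j)\le W_j$.*

*(b) For any $x$, summing over the cubes $Q$ of side $1/M$ gives*
$$M^{-d}\sum_Q\operatorname{osc}_Qf(\varphi_j(x,\cdot))\le dV(f)/M.$$

**Proof.** Part (a) holds for the indicator of $(-\infty,z]$ by definition, and for that of $(-\infty,z)$ by dominated convergence. If $f$ is nondecreasing, then
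$$|f(y)-f(y')|=\int\big|I[f(y)\le s]-I[f(y')\le s]\big|\,ds,$$
where $s$ ranges over an interval of length $V(f)$. Each set $\{f\le s\}$ is an initial segment of $\mathcal X$, so (a) holds for $f$. The general case follows from the Jordan decomposition $f=f_1-f_2$, with $f_1,f_2$ nondecreasing and $V(f_1)+V(f_2)=V(f)$.

For (b), the images under $\varphi_j(x,\cdot)$ of successive cubes on a diagonal are ordered from left to right. The oscillations along one diagonal therefore add up to at most $V(f)$. □

The bound on $V(P_jf)$ also appears in Du et al. (2026, Lemma 3.4).

### 3.2 A Variance Bound in Terms of the Sorting Function

Let $g_j(x,\mathbf u)=v_j(\varphi_j(x,\mathbf u))$. The ideal sorting function is
$$a_j(x,B)=\tfrac12\big(\langle g_j(x,\cdot)\rangle_{B^+}-\langle g_j(x,\cdot)\rangle_{B^-}\big).$$
We measure the error of $h$ along a single refined chain by
$$\mathcal E_j(h)=\sum_{k=0}^{L-1}E\big[(h(j,X_{j-1},B_k)-a_j(X_{j-1},B_k))^2\big].$$
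Here $B_k$ is uniform over the $2^k$ boxes of generation $k$ and is independent of $X_{j-1}$.

**Proposition 3** *For any fixed $h$,*
$$\operatorname{Var}[\bar Y_n]\le\frac{3tLW^2}{n^2}+\frac3n\sum_{j=1}^t\mathcal E_j(h)+\frac{2dtW^2}{nm^2}.$$

**Proof.** We use (1) with $Z=Y$. At state $(j,x,B)$, the conditional expectation of $Y$ is the cost already paid plus $\langle g_j(x,\cdot)\rangle_B$. A binary substep changes it by $\pm a_j(x,B)$, and $|a_j|\le W/2$.

Fix a binary substep. Let $\alpha_i$ be the value of $a_j$ on copy $i$, and let $h_i$ be the value of $h$ clipped to $[-W/2,W/2]$. Clipping preserves the weak order and does not increase the distance to $\alpha_i$. Since paired copies take opposite halves, a pair contributes
$$(\alpha_i-\alpha_{i'})^2\le3(h_i-h_{i'})^2+3(h_i-\alpha_i)^2+3(h_{i'}-\alpha_{i'})^2.$$
Paired copies are neighbors in the sorted list. The gaps $|h_i-h_{i'}|$ therefore add up to at most $W$, and their squares to at most $W^2$. Summing over the binary substeps, and using the fact that each copy has the correct law, gives the first two terms.

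At a final substep, the squared change for one copy is at most $W\operatorname{osc}_{B_L}g_j(x,\cdot)$. By Lemma 2(b) with $M=m^2$, its mean is at most $dW^2/m^2$. This substep contributes at most $2ndW^2/m^2$ to (1). □

### 3.3 Approximating the Cost-to-Go

The pilot run consists of $m^2$ independent paths $(\xi_{i,0},\dots,\xi_{i,t})$ of the original chain. For $0\le r\le b$, define the nested grids
$$\Xi_{j,r}=\{\xi_{i,j}:1\le i\le m^22^{-r}\}.$$
Let $\pi_{j,r}(x)$ be the largest point of $\Xi_{j,r}$ not exceeding $x$, or the smallest point of $\Xi_{j,r}$ if there is none. Let $G_{j,r}$ be the largest $\nu_j$-measure of a connected component of $\mathbb R\setminus\Xi_{j,r}$.

**Lemma 4** *We have $E[G_{j,r}]\le3b2^r/m^2$. Moreover, let $\rho\ge0$ be measurable and symmetric on $\mathcal X^2$, with $\rho(x,x)=0$ and $\sum_i\rho(y_{i-1},y_i)\le\Gamma$ for all nondecreasing finite sequences. Then, for every realization of the pilot,*
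$$\int\rho(x,\pi_{j,r}(x))\,\nu_j(dx)\le\Gamma G_{j,r}.$$

**Proof.** Put $k=m^22^{-r}$, and represent the $k$ grid points as images of independent uniforms under the quantile function of $\nu_j$. The preimage of a component is an interval containing none of these uniforms. So $G_{j,r}$ is at most the largest of their $k+1$ spacings, even when $\nu_j$ has atoms. Each spacing exceeds $s$ with probability at most $e^{-ks}$. Hence
$$E[G_{j,r}]\le\int_0^\infty\min\{1,(k+1)e^{-ks}\}\,ds=\frac{1+\ln(k+1)}k\le\frac{3b}k.$$

The integrand in the second assertion vanishes on the grid. If we choose one state $x$ in each component that meets $\mathcal X$, the segments from $x$ to $\pi_{j,r}(x)$ have disjoint interiors. The suprema of the integrand over the components thus add up to at most $\Gamma$. □

Because the last inequality holds for every realization, $\rho$ may depend on the pilot.

We now construct step functions $\hat v_t,\dots,\hat v_1$, in this order. Put $f_t=c_t$ and $f_j=c_j+P_{j+1}\hat v_{j+1}$ for $j<t$. For each $\xi\in\Xi_{j,0}$, let $r$ be the largest index with $\xi\in\Xi_{j,r}$, and approximate the integral in $f_j(\xi)$ by the midpoint rule with $2^{rd}$ nodes. By Lemma 2(b), the error is at most $d2^{-r}V(\hat v_{j+1})$, which is a known number. For $j=t$ the error bound is zero. Let $I_\xi$ be the closed interval centered at the computed value of $f_j(\xi)$, with this bound as its radius.

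Among all choices $y(\xi)\in I_\xi$, take one with the least total variation along the sorted grid, and set $\hat v_j=y\circ\pi_{j,0}$. The minimization prevents quadrature errors from inflating the variation at each backward step.

The minimizer is found in linear time. List the intervals in grid order as $I_1,I_2,\dots$, and put $J_1=I_1$. Let $J_i=J_{i-1}\cap I_i$ if this is nonempty, and otherwise let $J_i$ be the endpoint of $I_i$ nearest to $J_{i-1}$. By induction, the least variation of an admissible sequence ending at $y\in I_i$ is a constant plus $\operatorname{dist}(y,J_i)$. An optimal predecessor of $y$ is the point of $J_{i-1}$ nearest to it. We therefore start in the last set $J_i$ and work backward.

**Lemma 5** *We have $V(\hat v_j)\le W_j$ for every realization of the pilot, and*
$$E\int(\hat v_j-v_j)^2\,d\nu_j\le Ct^2W^2b^2/m^2.$$
*The construction uses at most $Ctbm^{d+1}$ evaluations and $Ctb^2m^{d+1}$ work.*

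**Proof.** The choice $y(\xi)=f_j(\xi)$ is admissible. Backward induction and Lemma 2(a) then give $V(\hat v_j)\le V(f_j)\le W_j$.

Let $e_j=\hat v_j-f_j$ and $\epsilon_r=2dW2^{-r}$. Then $V(e_j)\le2W$, and $|e_j|\le\epsilon_r$ on $\Xi_{j,r}$. In particular, $|e_j|\le\epsilon_0+2W\le2\epsilon_0$ everywhere.

If $|e_j(x)|>2\epsilon_b$, there is an $r\in\{1,\dots,b\}$ with $2\epsilon_r<|e_j(x)|\le4\epsilon_r$. For this $r$ we have $|e_j(x)|\le2|e_j(x)-e_j(\pi_{j,r}(x))|$. Thus, for every $x$,
$$e_j(x)^2\le4\epsilon_b^2+8\sum_{r=1}^b\epsilon_r\,|e_j(x)-e_j(\pi_{j,r}(x))|.$$
Write $\|f\|_j^2=E\int f^2d\nu_j$. Lemma 4 with $\Gamma=2W$ yields
$$\|e_j\|_j^2\le(16d^2+96db^2)W^2/m^2.$$
We have $\hat v_t-v_t=e_t$, and $\hat v_j-v_j=e_j+P_{j+1}(\hat v_{j+1}-v_{j+1})$ for $j<t$. Jensen's inequality gives $\|P_{j+1}f\|_j\le\|f\|_{j+1}$. Therefore $\|\hat v_j-v_j\|_j\le\sum_{k\ge j}\|e_k\|_k$, which proves the error bound.

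The pilot paths take $tm^2$ evaluations. The quadratures take at most $t\sum_rm^22^{-r}(1+2^{rd})\le2t(b+1)m^{d+1}$. Each value of $\hat v_{j+1}$ needs a binary search of cost $O(b)$, and sorting the grids costs $O(tbm^2)$. □

### 3.4 Constructing the Sorting Function

Fix $j$, and abbreviate $\varphi=\varphi_j$ and $\pi_r=\pi_{j-1,r}$. We decompose $\hat v_j$ into layers. Layers with few jumps will be tabulated at many states, and layers with many small jumps at few states.

Let $T(z)$ be the variation of $\hat v_j$ on $\mathcal X\cap(-\infty,z]$ divided by $V(\hat v_j)$, with $T=0$ if $\hat v_j$ is constant. For $-1\le r\le b$, put $\lambda_r=\lfloor2^rT\rfloor$. These functions are nondecreasing, with $\lambda_{-1}=0$ and $\lambda_{r-1}=\lfloor\lambda_r/2\rfloor$.

On each level set of $\lambda_r$, the oscillation of $\hat v_j$ is at most $W2^{-r}$. Let $q_r$ be equal on that set to the leftmost value that the step function $\hat v_j$ takes there. Then $V(q_r)\le W$, and $q_{-1}$ is constant. For $0\le r\le b$, the layer $\psi_r=q_r-q_{r-1}$ is constant on the level sets of $\lambda_r$, and
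$$|\psi_r|\le2W2^{-r},\qquad V(\psi_r)\le2W,\qquad|\hat v_j-q_b|\le W/m.\tag{2}$$
Define
$$\tilde g(x,\mathbf u)=q_{-1}+\sum_{r=0}^b\psi_r\big(\varphi(\pi_r(x),\mathbf u)\big).$$

**Lemma 6** *We have*
$$E\iint(g_j-\tilde g)^2\,d\mathbf u\,d\nu_{j-1}\le C(t^2+\Lambda)W^2b^2/m^2.$$

**Proof.** With $\delta_r(x,\mathbf u)=\psi_r(\varphi(x,\mathbf u))-\psi_r(\varphi(\pi_r(x),\mathbf u))$, we have
$$g_j-\tilde g=(v_j-\hat v_j)\circ\varphi+(\hat v_j-q_b)\circ\varphi+\sum_r\delta_r.$$
Lemma 5 and (2) control the first two terms. Since $|\delta_r|\le4W2^{-r}$,
$$\Big(\sum_r\delta_r\Big)^2\le2\sum_r|\delta_r|\sum_{r'\ge r}|\delta_{r'}|\le16W\sum_r2^{-r}|\delta_r|.$$
By Lemma 2(a), we can apply Lemma 4 to $\rho(x,y)=\int|\psi_r(\varphi(x,\mathbf u))-\psi_r(\varphi(y,\mathbf u))|\,d\mathbf u$, with $\Gamma=2\Lambda W$. This gives
$$E\iint|\delta_r|\,d\mathbf u\,d\nu_{j-1}\le6\Lambda Wb2^r/m^2.$$
The third term thus has mean square at most $96\Lambda W^2b(b+1)/m^2$. □

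It remains to estimate the means of $\tilde g$ over boxes quickly. Fix $r$ and $\xi\in\Xi_{j-1,r}$, and put $f=\psi_r(\varphi(\xi,\cdot))$. Call a dyadic cube *resolved* if its closure lies in $(0,1)^d$ and $\lambda_r(\varphi(\xi,\cdot))$ has the same value at its lowest and highest corners. By monotonicity, $f$ is constant on a resolved cube.

Starting from the unit cube, we build a tree by splitting every unresolved cube into $2^d$ children, down to side $1/m$. Let $S$ be the union of the unresolved leaves. At each node $Q$ we store $\operatorname{vol}(Q\cap S)$ and $\int_{Q\setminus S}f$, computed from the leaves upward.

On a diagonal, only the first and last cubes touch the boundary of the unit cube. At most $2^r$ of the others are unresolved, because $\lambda_r(\varphi(\xi,\cdot))$ is nondecreasing along their successive corners and takes values in $\{0,\dots,2^r\}$. So at most $3d2^rM^{d-1}$ cubes of side $1/M$ are unresolved. Consequently,
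$$\operatorname{vol}(S)\le3d2^r/m,\qquad\text{and the tree has at most }Cb2^rm^{d-1}\text{ nodes}.\tag{3}$$

Given $x$ and a box $B$ of the refined chain, take the tree for $r$ and $\xi=\pi_r(x)$. Put $p_r=\operatorname{vol}(B\cap S)/\operatorname{vol}(B)$ and $K_r=\lceil p_rm2^{-r}\rceil$. We estimate $\langle f\rangle_B$ by
$$\hat\psi_r(x,B)=\frac1{\operatorname{vol}(B)}\int_{B\setminus S}f+\frac{p_r}{K_r}\sum_{i=1}^{K_r}f(\boldsymbol\omega_i),\tag{4}$$
where the $\boldsymbol\omega_i$ are independent and uniform over $B\cap S$. The second term is omitted if $p_r=0$.

The box $B$ is a union of at most $2^d$ dyadic cubes, each of which is a node or lies in a leaf. Computing $p_r$ and the first term of (4) therefore takes $O(b)$ operations. The same is true of generating one $\boldsymbol\omega_i$, by descending the tree with probabilities proportional to the stored volumes.

For each $j$ and $r$, we draw in advance an independent list of $O(bm)$ uniforms, enough for $m$ such points, and reuse it in every computation of (4). From now on, the *pilot* includes these lists. Given the pilot,
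$$h(j,x,B)=\frac12\sum_{r=0}^b\big(\hat\psi_r(x,B^+)-\hat\psi_r(x,B^-)\big)\tag{5}$$
is a fixed function of the state. We use (5) at binary substeps and $h=0$ at final substeps.

**Lemma 7** *The function (5) satisfies*
$$E[\mathcal E_j(h)]\le C(t^2+\Lambda)W^2b^2/m^2.$$
*Given the pilot, computing $h(j,X_{j-1},B_k)$ takes at most $Cb$ evaluations and $Cb^2$ work on average.*

**Proof.** Define $\tilde a$ from $\tilde g$ as $a_j$ was defined from $g_j$. For fixed $x$ and a fixed pilot, the means $\langle(g_j-\tilde g)(x,\cdot)\rangle_{B_k}$ form a martingale in $k$, with increments $\pm(a_j-\tilde a)(x,B_k)$. Hence, averaging over the boxes only,
$$\sum_{k<L}E\big[(a_j-\tilde a)^2(x,B_k)\big]\le\int(g_j-\tilde g)^2(x,\mathbf u)\,d\mathbf u.\tag{6}$$

Next fix the pilot paths, $x$, and $B$, and let
$$R(x,B)=q_{-1}+\sum_r\hat\psi_r(x,B)-\langle\tilde g(x,\cdot)\rangle_B.$$
With respect to the lists, the estimators (4) are unbiased and independent across $r$. By (2),
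$$E[R(x,B)^2]\le\sum_{r:\,p_r>0}\frac{4W^24^{-r}p_r^2}{K_r}\le\frac{4W^2}m\sum_r2^{-r}p_r.$$
The mean of $p_r$ over the boxes of any one generation is $\operatorname{vol}(S)\le3d2^r/m$. Also,
$$(h(j,x,B)-\tilde a(x,B))^2\le\tfrac12\big(R(x,B^+)^2+R(x,B^-)^2\big).$$
For each $k$, averaging over the lists and $B_k$ thus gives
$$E\big[(h(j,x,B_k)-\tilde a(x,B_k))^2\big]\le12d(b+1)W^2/m^2.$$
We sum over the $L=2db$ values of $k$ and average over $x$ and the pilot paths. Together with (6) and Lemma 6, this proves the error bound.

Finally, the mean of $K_r$ over the boxes of one generation is at most $1+3d$. There are $b+1$ layers, and each search or sampled point costs $O(b)$ operations. □

### 3.5 Variance Bounds for the Complete Method

We can now state the main result.

**Proposition 8** *Let Assumption 1 hold. With the sorting function (5), the estimator $\bar Y_n$ is unbiased, also conditionally on the pilot, and*
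$$\operatorname{Var}[\bar Y_n]\le CtW^2\left(\frac b{n^2}+\frac{(t^2+\Lambda)b^2}{nm^2}\right).\tag{7}$$
*In particular, for $b=\lceil(\log_2n)/(d+1)\rceil$,*
$$\operatorname{Var}[\bar Y_n]\le Ct(t^2+\Lambda)W^2\,n^{-1-2/(d+1)}\log^2n.\tag{8}$$
*With this choice, the expected number of evaluations is at most $Ctn\log^2n$ and the expected work is at most $Ctn\log^3n$, including the construction of $h$.*

**Proof.** Given the pilot, $h$ is fixed, so Propositions 1 and 3 apply. The conditional mean is $\mu$, and the variance is therefore the mean of the conditional variance. Lemma 7 gives (7). The stated choice of $b$ gives $n\le m^{d+1}\le2^{d+1}n$, and (8) follows because $2/(d+1)\le1$.

The cost of the backward pass is given in Lemma 5. For each $j$ and $r$ there are at most $m^22^{-r}$ trees. By (3), all the trees together have at most $Ctb^2m^{d+1}$ nodes. A node needs at most two evaluations and $O(b)$ work. The simulation computes $tLn$ values of (5). Since each copy has the law of the refined chain, Lemma 7 bounds their expected cost by $Ctb^2n$ evaluations and $Ctb^3n$ work. Advancing the copies takes $tn$ evaluations, and the sorts and point sets take $O(tbn\log n)$ work. □

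For $d=1$, the bound (8) is $O(n^{-2}\log^2n)$. Taking all costs but one equal to zero gives the quantity that Proposition 9 of L'Ecuyer et al. (2008) bounds by $O(n^{-3/2})$. If every $\varphi_j$ is monotone in the state, then $\Lambda\le1$ and $W\le\sum_jV(c_j)$, so the bound has no exponential factor in $t$.

### 3.6 Lower Bounds

Let $\mathcal M_d$ be the class of two-step chains on $[0,d+1]$ with $x_0=0$, $\varphi_1(x,\mathbf u)=u_1$, and $\varphi_2$ nondecreasing in all its arguments. These chains have $\Lambda\le1$, so (8) is uniform over the class for the costs below. A *method with budget $N$* is any randomized algorithm, possibly adaptive and biased, that accesses $\varphi_2$ only through evaluations and makes at most $N$ of them on average for each chain in $\mathcal M_d$.

Part (a) of the next proposition is in substance the lower bound of Papageorgiou (1993) for monotone integrands. We prove both parts by the averaging argument of Bakhvalov (1959).

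**Proposition 9** *There is a constant $\gamma_d>0$ such that the following hold for every method with budget $N\ge1$.*

*(a) If it estimates $E[X_2]$, its mean square error is at least $\gamma_dN^{-1-2/(d+1)}$ for some chain in $\mathcal M_d$.*

*(b) If it estimates $P[X_2\le z]$ for each $z$, using evaluations chosen without knowledge of $z$, its mean square error is at least $\gamma_dN^{-1-1/(d+1)}$ for some $z$ and some chain in $\mathcal M_d$.*

**Proof.** Put $s=d+1$ and $M=\lceil(2N)^{1/s}\rceil$. Divide $[0,1]^s$ into $M^s$ congruent cubes $Q$. Let $\beta_Q(\mathbf y)$ be the distance from $\mathbf y$ to $\mathbb R^s\setminus Q$, and let $|\mathbf y|=y_1+\dots+y_s$. For signs $\sigma_Q=\pm1$, define
$$\Phi_\sigma(\mathbf y)=|\mathbf y|+\sum_Q\sigma_Q\beta_Q(\mathbf y),\qquad\varphi_2(x,\mathbf u)=\Phi_\sigma(\min(x,1),\mathbf u).$$
The sum over $Q$ is 1-Lipschitz. So $\Phi_\sigma$ is nondecreasing in each coordinate, has values in $[0,s]$, and defines a chain in $\mathcal M_d$. For a cost $c$, the expectation $E[c(X_2)]$ equals a term independent of $\sigma$ plus $\sum_Q\sigma_Q\theta_Q(c)$, where
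$$\theta_Q(c)=\frac12\int_Q\big[c(|\mathbf y|+\beta_Q(\mathbf y))-c(|\mathbf y|-\beta_Q(\mathbf y))\big]\,d\mathbf y.$$

Choose the signs independently and uniformly. An evaluation reveals at most one sign. Given everything the method has seen, including its own random numbers, the other signs remain independent and uniform. Let $w_Q$ be the probability that $\sigma_Q$ is not revealed. Then $\sum_Qw_Q\ge M^s-N\ge M^s/2$, and the mean square error averaged over $\sigma$ is at least
$$\sum_Qw_Q\,\theta_Q(c)^2.\tag{9}$$

For $c(x)=x$, we have $\theta_Q(c)=\int\beta_Q=M^{-s-1}/(2s+2)$. Call this number $\theta$. Then (9) is at least $M^s\theta^2/2$, which has order $M^{-s-2}$. This proves (a).

For $c_z(x)=I[x\le z]$, Fubini's theorem gives $\int\theta_Q(c_z)\,dz=-\theta$. The integrand vanishes outside the range of $|\mathbf y|$ on $Q$, an interval of length $s/M$. By the Cauchy–Schwarz inequality, $\int\theta_Q(c_z)^2dz\ge\theta^2M/s$. In case (b), the $w_Q$ do not depend on $z$. The average of (9) over $z\in[0,s]$ is therefore at least $M^{s+1}\theta^2/(2s^2)$, which has order $M^{-s-1}$. This proves (b). □

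Part (b) covers array-RQMC with the natural order of the states and any point set chosen independently of the cost. The unfavorable chain may depend on $N$, so faster rates for particular models are not excluded.

## 4 Illustrations

Several examples in L'Ecuyer et al. (2008) have unbounded costs or a random number of steps, and so fall outside their variance bound. We extend Proposition 8 to such models and then check two of them.

### 4.1 Exit Times and Unbounded Costs

Let $D_1,D_2,\dots$ be given intervals, possibly empty or unbounded. Put
$$\tau=\inf\{j\ge1:X_j\notin D_j\},\qquad Y=\sum_{j=1}^\tau c_j(X_j),\qquad H=\max_{1\le j\le\tau}|c_j(X_j)|.$$

**Corollary 10** *Suppose that every $\varphi_j$ is nondecreasing in all its arguments. Suppose that, for some fixed $\kappa$, each $c_j$ is monotone on each piece of a partition of the line into at most $\kappa$ intervals. If $\tau$ and $H$ have finite moments of all orders, then for each $\epsilon>0$ the algorithm can be run with expected work $O(n^{1+\epsilon})$ so that $\bar Y_n$ is unbiased and*
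$$\operatorname{Var}[\bar Y_n]=O\big(n^{-1-2/(d+1)+\epsilon}\big).$$

**Proof.** Add absorbing states $-\infty$ and $+\infty$ with zero cost. At step $j+1$, send the states below $D_j$ to $-\infty$ and those above it to $+\infty$. If $D_j$ is empty, send all finite states to $+\infty$. The modified maps are still nondecreasing in all their arguments, so $\Lambda_j\le1$, and now $Y=\sum_{j\ge1}c_j(X_j)$. An increasing bijection from $[-\infty,\infty]$ to $[-1,1]$ puts the chain in our setting.

Let $t=\lceil n^{\epsilon/8}\rceil$. Let $Y'$ be the total cost of the first $t$ steps, with each $c_j$ clipped to $[-t,t]$. Each clipped cost has variation at most $2t(2\kappa+1)$, so $W=O(t^2)$. During these steps, use the sorting function constructed for $Y'$ and keep absorbed copies in the array. By (8),
$$\operatorname{Var}[\bar Y'_n]=O\big(t^7n^{-1-2/(d+1)}\log^2n\big).$$
Afterward take $h=0$. The pairs then stay fixed and absorbed copies need not be advanced, so the additional expected work is $O(nbE[\tau])$.

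We have $|Y-Y'|\le\tau H\,I[\max(\tau,H)>t]$. By the moment assumption, $E[(Y-Y')^2]$ decreases faster than any power of $t$, and so is $O(1/n)$. By Proposition 1, applied given the pilot, $\bar Y_n$ is unbiased and $\operatorname{Var}[\bar Y_n-\bar Y'_n]=O(n^{-2})$. The claim follows. □

### 4.2 An $M/M/1$ Queue

Let odd steps add a service time, $x\mapsto x-\rho\ln(1-u)$, where $0<\rho<1$. Let even steps subtract an interarrival time, $x\mapsto\max(0,x+\ln u)$. Both maps are nondecreasing in $x$ and $u$. The state at an even step is a waiting time, and we charge either $x$ or $I[x>z]$ there.

For a regenerative cycle, take $D_j=\mathbb R$ for odd $j$ and $D_j=(0,\infty)$ for even $j$. The underlying random walk has negative drift, so Chernoff's bound gives $\tau$ a geometric tail. Every waiting time in the cycle is at most the total service time in the cycle. That total has moments of all orders, by the Minkowski and Cauchy–Schwarz inequalities. Corollary 10 applies with $d=1$ and gives variance $O(n^{-2+\epsilon})$. It also applies to a fixed number of customers.

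### 4.3 A Ruin Probability under Importance Sampling

Consider an insurance reserve with Poisson arrivals and exponential claims, simulated under the Lundberg change of measure with parameter $\theta>0$. The chain alternately adds and subtracts exponential variables, and it has negative drift. With inversion, both maps are nondecreasing in $x$ and $u$.

Take $D_j=[0,\infty)$ and $c_j(x)=e^{\theta(x-x_0)}I[x<0]$, so that $Y$ is the usual importance sampling estimator. The cost is bounded and has two monotone pieces, and $\tau$ has a geometric tail. The variance is again $O(n^{-2+\epsilon})$, although the cost jumps at the ruin boundary.

## 5 Conclusion

Under Assumption 1 and over a fixed horizon, array-RQMC with binary substeps and a computed sorting function attains the variance exponent $1+2/(d+1)$ at nearly linear expected cost. This is the best worst-case exponent for methods based on evaluations. For chains simulated by inversion, it replaces $3/2$ by $2$ without any further condition on the model.

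The improvement applies to the cost for which the sorting function was built, and Proposition 9(b) shows that some such restriction is necessary. For other functions of the path, the variance is at most twice that of $n$ independent copies.

Our results are asymptotic and we report no experiments. The logarithmic overhead and the factor $t^2$ from the backward pass may matter at practical sample sizes. Reducing them, and treating multidimensional states, remain open.

## References

Bai, Y. (2022). Optimality of matched-pair designs in randomized controlled trials. *American Economic Review*, 112(12):3911–3940.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. In Russian. English translation: *Journal of Complexity*, 31(4):502–516, 2015.

Belomestny, D., Häfner, S., Nagapetyan, T., and Urusov, M. (2018). Variance reduction for discretised diffusions via regression. *Journal of Mathematical Analysis and Applications*, 458(1):393–418.

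Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29(1):1–65.

Du, J., Dick, J., Pan, Z., and Zhu, H. (2026). Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431.

El Haddad, R., Lécot, C., and L'Ecuyer, P. (2023). Simple stratified sampling for simulating multi-dimensional Markov chains. *Les Cahiers du GERAD*, G-2023-68.

Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society, Series B*, 77(3):509–579.

Heinrich, S. and Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. *Journal of Complexity*, 15(3):317–341.

Henderson, S. G. and Glynn, P. W. (2002). Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research*, 27(2):253–271.

L'Ecuyer, P., Lécot, C., and Tuffin, B. (2008). A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56(4):958–975. Statement numbers refer to the version of August 23, 2006.

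L'Ecuyer, P., Munger, D., Lécot, C., and Tuffin, B. (2018). Sorting methods and convergence rates for Array-RQMC: Some empirical comparisons. *Mathematics and Computers in Simulation*, 143:191–201.

Li, Y., Wang, W., Deng, K., and Liu, J. S. (2022). Stratification and optimal resampling for sequential Monte Carlo. *Biometrika*, 109(1):181–194.

Novak, E. (1992). Quadrature formulas for monotone functions. *Proceedings of the American Mathematical Society*, 115(1):59–68.

Papageorgiou, A. (1993). Integration of monotone functions of several variables. *Journal of Complexity*, 9(2):252–268.

Puchhammer, F., Ben Abdellah, A., and L'Ecuyer, P. (2021). Variance reduction with Array-RQMC for tau-leaping simulation of stochastic biological and chemical reaction networks. *Bulletin of Mathematical Biology*, 83:91.
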